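\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\G{\mathcal{G}}
\def\dd{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propos}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Uniform consistency of Minkowski functional tests for complete spatial randomness against locally stable Gibbs processes of bounded range and order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner, Henze, Klatt and Mecke test complete spatial randomness (CSR) by thresholding bin counts and evaluating Minkowski functionals of the resulting binary images. They left open whether such tests are consistent against processes with dependent points. We answer this question for stationary, locally stable Gibbs processes of finite range whose interactions involve at most $k$ points, for any $k$. Such a process is Poisson as soon as its number of points in a single square, of side at least $4(k+1)$ times the range, is Poisson distributed. With bins of this size, the tests that combine all thresholds are consistent. Given bounds on the activity and the stability constant, consistency is uniform over all such processes that keep a fixed distance from CSR. The interaction may combine attraction and repulsion, it need only be measurable, and no mixing is assumed. Without a bound on $k$, no test is uniformly consistent. For sufficiently large bins we also obtain the optimal parametric detection rate for one-sided interactions of any order, and a logarithmic rate for pair interactions.
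\end{abstract}

\section{Introduction}
The analysis of a spatial point pattern usually begins with the question of whether it could stem from a homogeneous Poisson process. This hypothesis $H_0$ is called complete spatial randomness (CSR). Ebner et al.\ (2018) test it by dividing the observation window into square bins and colouring a bin black if it holds at least $c$ points. Their statistic $T_c$ compares the area, the perimeter and the Euler characteristic of the black set with their expectations under $H_0$. They derive the limit null distribution of $T_c$, recommend a study of $\max_cT_c$ and $\sum_cT_c$, and describe consistency against alternatives with dependent points as entirely open.

Reviews of the available tests and further asymptotic null theory can be found in Fend and Redenbach (2025), Coeurjolly and Lavancier (2013) and Biscio et al.\ (2020). Minimax rates against inhomogeneous Poisson processes are known under regularity conditions, see Fromont et al.\ (2011). For dependent points there are two reasons to be pessimistic. First, few summaries identify the Poisson process. Poisson counts on all finite unions of rectangles do (R\'enyi, 1967), but Poisson counts on all intervals or convex sets do not; see Shepp's example in Goldman (1967), Lee (1968) and Moran (1976). Neither does the $K$-function (Baddeley and Silverman, 1984). Second, uniformly consistent goodness-of-fit tests typically do not exist unless the alternatives are smooth, see Barron (1989) and Ingster (1993).

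The positive results known to us exclude cancellation between attraction and repulsion, or else observe a function of as many variables as the interaction has. Closest to our question is the work of Ferrari et al.\ (2026), who identify the Poisson process from one projection under a Palm domination condition, which fixes the sign of the correlations. Henderson (1974) recovers a pair potential from the whole pair correlation function. For pair interactions on a finite graph, uniform tests of independence were studied by Daskalakis et al.\ (2019).

We consider stationary, locally stable Gibbs processes of finite range, the standard models for interacting points (M{\o}ller and Waagepetersen, 2004). Suppose that at most $k$ points take part in each interaction term, and that the side of a bin is at least $4(k+1)$ times the range. We show that both obstacles then disappear. The count in one bin is Poisson distributed only under CSR (Theorem \ref{thm:char}). Moreover, the tests based on $\max_cT_c$ and $\sum_cT_c$, and a variant for unknown intensity, are consistent. Given bounds on the activity and the stability constant, they are uniformly consistent over all such processes that keep a fixed distance from CSR (Theorem \ref{thm:cons}). Thus a distribution on the integers reveals the presence of an arbitrary measurable $k$-body interaction, however fast it oscillates. The bound on the order is essential, since without it no test is uniformly consistent (Theorem \ref{thm:lower}).

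The idea is to compare low and high thresholds. Let $N$ be the count in a bin and $z$ the activity. The ratio $\P(N=1)/\P(N=0)$ is at least $z$ times the area of the bin without its boundary layer. We prove that $(j!\,\P(N=j))^{1/j}$ tends to $z$ times the largest area of a subset of the bin within which points do not interact. For a Poisson count the two quantities agree. By translation invariance, however, such a subset must miss about a fraction $1/k$ of the bin unless the interaction is trivial. The main work is to show that attraction cannot make up for the lost area, and to do so uniformly in the interaction.

Section \ref{sec:model} introduces the alternatives and the tests, and Section \ref{sec:local} provides estimates that replace mixing conditions. High thresholds are treated in Section \ref{sec:high}. Section \ref{sec:cons} contains the main theorems. Detection rates and bounds for arbitrary tests follow in Sections \ref{sec:rates} and \ref{sec:lower}, and Section \ref{sec:comm} collects consequences and open problems.

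\section{Gibbs alternatives and testing procedures}\label{sec:model}
Distances in $\R^2$ refer to the maximum norm $\|\cdot\|$, and the unit of length is chosen so that the range of interaction is at most one. We write $|B|$ for the area of a set $B$, $\#\omega$ for the number of points of a configuration $\omega$, and $B_0:=[-1,1]^2$.

An {\em interaction} is a measurable, translation invariant function $g$ from the finite subsets of $\R^2$ to $[0,\infty)$ such that $g(S)=1$ if $\#S\le1$ or if $S$ has diameter larger than one. It has {\em order at most} $k\ge2$ if also $g(S)=1$ for $\#S>k$. Put $w(\omega):=\prod_{S\subset\omega}g(S)$. Throughout, $K\ge2$ is a constant, and all interactions are {\em locally stable} in the sense that
\begin{equation}\label{stab}
w(\omega\cup\{x\})\le Kw(\omega)\quad\text{for all finite $\omega$ and all $x$.}
\end{equation}
A configuration is {\em feasible} if $g$ is positive on all its finite subsets. For a feasible, locally finite $\xi$ and a finite $\omega$ disjoint from $\xi$, let $w(\omega|\xi)$ be the product of $g(S)$ over all finite $S\subset\omega\cup\xi$ that meet $\omega$. By (\ref{stab}), $w(\omega|\xi)\le K^{\#\omega}$.

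Let $\sigma_B$ be the measure on finite subsets of $B$ whose $j$-point part is Lebesgue measure on $B^j$ divided by $j!$. An almost surely feasible point process $X$ is a {\em Gibbs process} with activity $z>0$ if, for each bounded Borel set $B$, the conditional $\sigma_B$-density of $X\cap B$ given $X\setminus B=\xi$ is
\begin{equation}\label{dlr}
z^{\#\omega}\,w(\omega|\xi)/Z_B(\xi).
\end{equation}
The normalizing constant satisfies $1\le Z_B(\xi)\le e^{Kz|B|}$. The {\em conditional intensity} $\lambda^*(x,\xi):=z\,w(\{x\}|\xi)$ depends only on the points of $\xi$ in $x+B_0$, and it equals $z$ if there are none. It enters the Georgii--Nguyen--Zessin formula
\begin{equation}\label{gnz}
\E\sum_{x\in X}f(x,X\setminus\{x\})=\int\E\big[f(x,X)\lambda^*(x,X)\big]\dd x,\qquad f\ge0.
\end{equation}
For these facts and for the existence of stationary Gibbs processes, see Dereudre (2019).

We denote by $\G(K)$ the class of all stationary Gibbs processes with (\ref{stab}) and $1/K\le z\le K$, and by $\G_k(K)$ the subclass of those of order at most $k$. Neither uniqueness nor ergodicity is required. The intensity of $X$ is $\rho=\E\lambda^*(0,X)$, and we measure the distance from CSR by
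\[
\Delta=\Delta(X):=\E|\lambda^*(0,X)-\rho|.
\]
By Mecke's theorem (Last and Penrose, 2018, Theorem 4.1), $\Delta=0$ if and only if $X$ is Poisson. The quantity $\Delta$ also controls the total variation distance from CSR on bounded sets, see Schuhmacher and Stucki (2014).

We observe $X$ in the window $[0,mh]^2$, which is divided into $m^2$ bins of fixed side $h$ with counts $Y_{i,j}$, and we let $m\to\infty$. After rescaling, this is the limiting regime of Ebner et al.\ (2018), with $\kappa=\rho h^2$ expected points per bin. The scaled area of the binary image at threshold $c\ge1$ is
\[
A_{m,c}:=\frac1m\sum_{i,j=1}^m\mathbf 1\{Y_{i,j}\ge c\}.
\]
Let $V_c\in\R^3$ consist of $A_{m,c}$ and the scaled perimeter and Euler characteristic of the image. Fix a hypothetical value $\kappa_0>0$ of $\kappa$, and let the index $0$ refer to CSR with this value. The statistic $T_c$ is the squared Mahalanobis distance
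\begin{equation}\label{Tc}
T_c=\sup_{t\in\R^3}\frac{(t^\top V_c-\E_0\,t^\top V_c)^2}{\mathrm{Var}_0(t^\top V_c)},
\end{equation}
where $0/0:=0$. We put $T^{\max}:=\sup_cT_c$ and $T^{\rm sum}:=\sum_cT_c$. For unknown intensity we use
\[
M_m:=\sup_{c\ge1}|A_{m,c}-m\,p_c(\widehat\kappa)|,\qquad \widehat\kappa:=\frac1{m^2}\sum_{i,j=1}^mY_{i,j},
\]
where $p_c(\kappa):=\sum_{j\ge c}e^{-\kappa}\kappa^j/j!$. This is a Kolmogorov--Smirnov statistic for the Poisson family, cf.\ Henze (1996).

\begin{lemma}\label{lem:null}
Under CSR with any intensity, $\E M_m^2\le4$. Under CSR with $\kappa=\kappa_0$, $T^{\rm sum}=O_\P(\log m)$.
\end{lemma}
\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) bounds the probability that $\sup_c|A_{m,c}-mp_c(\kappa)|$ exceeds $t$ by $2e^{-2t^2}$. Hence this supremum has second moment at most one. Bounding the total variation distance of two Poisson laws by their Hellinger distance gives $|p_c(\widehat\kappa)-p_c(\kappa)|^2\le(\sqrt{\widehat\kappa}-\sqrt\kappa)^2\le(\widehat\kappa-\kappa)^2/\kappa$, and the last term has mean $m^{-2}$. The first claim follows.

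Let $\pi_c\le m^2p_c(\kappa_0)$ be the probability that the image at threshold $c$ has a black bin. A white image has $V_c=0$, so $(\E_0t^\top V_c)^2\le\pi_c\E_0(t^\top V_c)^2$, and therefore $T_c\le\pi_c/(1-\pi_c)$ for a white image. Since $\sum_{c>\log m}\pi_c\to0$, the thresholds $c>\log m$ contribute $o_\P(1)$ to $T^{\rm sum}$. Each of the others has $\E_0T_c\le3$.
\end{proof}

Fix $\alpha\in(0,1)$. The test based on $M_m$ rejects $H_0$ if $M_m>2/\sqrt\alpha$. It has level $\alpha$ for every $m$ and every intensity. The tests based on $T^{\max}$ and $T^{\rm sum}$ reject above their null $(1-\alpha)$-quantiles, which are $O(\log m)$.

\section{Local laws and local dependency}\label{sec:local}
Put $Q:=[0,h]^2$ and $Q^+:=[-2,h+2]^2$, and let $N$ be the number of points in $Q$. Start from a feasible configuration $\xi$ outside $Q^+$, and fill $Q^+$ according to (\ref{dlr}). We call any mixture of the resulting distributions a {\em local law} of $X$ and denote it by $\bP$, with expectation $\bE$. Under $\bP$ we still write $X$ for the random configuration. The law of $X$ itself is a local law. Under every local law, (\ref{dlr}) holds for $B\subset Q^+$, and (\ref{gnz}) holds for $f$ that vanish for $x\notin Q^+$. In particular,
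\begin{equation}\label{void}
\bP(N=0)\ge e^{-K^2h^2},\qquad \frac{\bP(N=1)}{\bP(N=0)}=\int_Q\bE[\lambda^*(x,X)\,|\,N=0]\dd x.
\end{equation}
Moreover, iteration of (\ref{gnz}) shows that the $r$th factorial moment density on $Q^+$ is at most $K^{2r}$.

\begin{lemma}\label{lem:dens}
Let $X\in\G(K)$, and let $B^+$ be the closed $1$-neighbourhood of a bounded Borel set $B$. The $\sigma_B$-density $f_B$ of $X\cap B$ satisfies
\[
e^{-K^2|B^+|}z^{\#\omega}w(\omega)\le f_B(\omega)\le e^{K^2|B^+|}z^{\#\omega}w(\omega).
\]
If $B^+\subset Q^+$, both bounds hold under every local law, and the upper bound also holds conditionally on $N=0$.
\end{lemma}
\begin{proof}
Given $X\setminus B^+=\xi$, the density vanishes if $w(\omega)=0$, and otherwise it equals
\[
\frac{z^{\#\omega}w(\omega)}{Z_{B^+}(\xi)}\int z^{\#\omega'}w(\omega'|\omega\cup\xi)\,\sigma_{B^+\setminus B}(\mathrm d\omega').
\]
Both the integral and $Z_{B^+}(\xi)$ lie between $1$ and $e^{K^2|B^+|}$. For the conditional statement, repeat the argument with $B\setminus Q$ and $B^+\setminus Q$.
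\end{proof}

Writing $t_+$ and $t_-$ for the positive and negative parts of $t$, define
\[
\iota_\pm:=\int(\lambda^*(0,\omega)-z)_\pm\,z^{\#\omega}w(\omega)\,\sigma_{B_0}(\mathrm d\omega),\qquad\iota:=\iota_++\iota_-,\qquad C_0:=e^{16K^2}.
\]
For $x\in Q$, Lemma \ref{lem:dens} with $B=x+B_0$ yields
\begin{equation}\label{iota}
C_0^{-1}\iota_\pm\le\bE(\lambda^*(x,X)-z)_\pm\le C_0\iota_\pm,\qquad \bE\big[|\lambda^*(x,X)-z|\,\big|\,N=0\big]\le C_0\iota.
\end{equation}
Clearly $\Delta\le2\E|\lambda^*(0,X)-z|$. Conversely, $\lambda^*(0,X)=z$ with probability at least $1/C_0$, so that $|\rho-z|\le C_0\Delta$. It follows that
\begin{equation}\label{deltaiota}
\iota/(2C_0^2)\le\Delta\le2C_0\iota.
\end{equation}

The next lemma uses the coding method of Besag (1974).

\begin{lemma}\label{lem:lln}
For $X\in\G(K)$ and each $m$ there is a random local law $\bP_m$ such that
\[
\E\sup_c|A_{m,c}-m\bP_m(N\ge c)|^2+m^2\,\E(\widehat\kappa-\bE_mN)^2\le C,
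\]
where $C$ depends only on $K$ and $h$.
\end{lemma}
\begin{proof}
Choose an integer $q$ with $(q-1)h>5$, and divide the bins into $q^2$ classes according to the residues of $(i,j)$ modulo $q$. Within a class, the translates of $Q^+$ that surround the bins have mutual distances larger than one. Given $X$ outside their union, the configurations in these squares are independent. Shifted back to $Q^+$, they are distributed according to local laws $\bP_{i,j}$. Summing over the bins of one class, we thus obtain
\[
\E\sum_{c\ge1}\Big(\sum_{i,j}\big(\mathbf 1\{Y_{i,j}\ge c\}-\bP_{i,j}(N\ge c)\big)\Big)^2\le\sum_{i,j}\E Y_{i,j}\le m^2K^2h^2.
\]
Likewise, $\E\big(\sum_{i,j}(Y_{i,j}-\bE_{i,j}N)\big)^2\le m^2(K^2h^2+K^4h^4)$. Let $\bP_m$ be the average of all $m^2$ laws $\bP_{i,j}$, and add up the classes.
\end{proof}

It therefore suffices to show that all local laws give $N$ a distribution that is far from Poisson.

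\section{Asymptotics for high thresholds}\label{sec:high}
In this section all interactions have order at most $k$. We fix a bounded Borel set $B$ of positive area, with uniform distribution $\mu$, and put
\begin{gather*}
a_j:=\int w(\{x_1,\ldots,x_j\})\dd\mu^j,\qquad \beta(F):=\int_{F^k}b\dd\mu^k,\\
b(x_1,\ldots,x_k):=\min\Big\{1,\sum_{S\subset\{x_1,\ldots,x_k\}}|\log g(S)|\Big\}.
\end{gather*}
A Borel set $F\subset B$ is {\em free} if $\beta(F)=0$, that is, if almost no tuple of points of $F$ interacts. Let $v(B)$ be the supremum of the areas of the free subsets of $B$.

Our first step is deterministic. It says that a configuration of $j$ points whose weight is at least $e^{-O(j)}$ has few strongly interacting tuples, whatever the signs of the terms $\log g(S)$. Markov's polynomial inequality and hypercontractivity are used in related ways by Filmus et al.\ (2016) and Defant et al.\ (2019). We write $C_k$ for constants that depend only on $k$.

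\begin{lemma}\label{lem:coerc}
For every feasible $\omega$ with $j\ge k$ points,
\begin{equation}\label{coerc}
\sum_{x\in\omega}\Big(\sum_{S:\,x\in S\subset\omega}(\log g(S))^2\Big)^{1/2}\le C_k\big(j\log K-\log w(\omega)\big).
\end{equation}
Consequently, the average of $b$ over the $k$-point subsets of $\omega$ is at most $C_kj^{-3/2}(j\log K-\log w(\omega))$.
\end{lemma}
\begin{proof}
For $\omega'\subset\omega$ put
\[
G(\omega'):=\#\omega'\log K-\log w(\omega')=\sum_{\emptyset\ne S\subset\omega'}u(S),
\]
where $u(\{x\}):=\log K$, and $u(S):=-\log g(S)$ for $\#S\ge2$. By (\ref{stab}), $G$ is increasing, and $G(\emptyset)=0$. Let $\omega_p$ arise by keeping the points $y\in\omega$ independently with probability $p$, and let $e_y$ indicate that $y$ is kept. The function $p\mapsto\E G(\omega_p)$ is a polynomial of degree at most $k$ that maps $[0,1]$ into $[0,G(\omega)]$. By Markov's inequality for polynomials, its derivative on $[0,1]$ is at most $k^2G(\omega)$. This means that
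\begin{equation}\label{markov}
\sum_{x\in\omega}\E G_x\le k^2G(\omega),\qquad G_x:=G(\omega_p\cup\{x\})-G(\omega_p\setminus\{x\})\ge0.
\end{equation}
With $S$ and $S'$ running through the subsets of $\omega\setminus\{x\}$ with at most $k-1$ points, we have
\[
G_x=\sum_Sd_{x,S}(p)\prod_{y\in S}(e_y-p),\qquad d_{x,S}(p):=\sum_{S'\supset S}u(S'\cup\{x\})\,p^{\#S'-\#S}.
\]
Let $1/3\le p\le2/3$. The $L^2$-norm of a polynomial of degree at most $k$ in the variables $e_y$ is at most $C_k$ times its $L^1$-norm (O'Donnell, 2014, Theorem 10.22). Since $G_x\ge0$, orthogonality gives
\[
\sum_Sd_{x,S}(p)^2\le(9/2)^k\,\E G_x^2\le C_k(\E G_x)^2.
\]
By (\ref{markov}), the vectors $d_x(p):=(d_{x,S}(p))_S$ therefore satisfy $\sum_x\|d_x(p)\|_2\le C_kG(\omega)$. Now $d_x(p)$ is a polynomial in $p$ of degree at most $k-1$. Lagrange interpolation at $k$ fixed nodes in $[1/3,2/3]$ extends the bound to $p=0$, where $d_{x,S}(0)=u(S\cup\{x\})$. This proves (\ref{coerc}).

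The average of $b$ is at most $\sum_{r=2}^k\binom kr\binom jr^{-1}\sum_{S\subset\omega,\,\#S=r}|\log g(S)|$. By the Cauchy--Schwarz inequality, the inner sum is at most $j^{(r-1)/2}$ times the left-hand side of (\ref{coerc}). The second claim follows.
\end{proof}

Let $D(\cdot\|\cdot)$ denote relative entropy, and put $D(\phi):=D(\phi\|\mu)$. Fix $0<\theta<K$, and write $\Lambda:=\log(K/\theta)$. If $a_j\ge\theta^j$, we describe the configurations that dominate $a_j$ by a single distribution $\phi$ on $B$. To this end we condition on a few points, a device also used by Raghavendra and Tan (2012).

\begin{lemma}\label{lem:phase}
There are constants $C_1$ and $j_0$, depending only on $k$, $K$ and $\theta$, with the following property. If $j\ge j_0$ and $a_j\ge\theta^j$, there is a probability measure $\phi$ on $B$ such that $\int b\dd\phi^k\le C_1j^{-1/4}$ and
\begin{equation}\label{phase}
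D(\phi)\le\phi(B\setminus F)\log K-\log\theta+C_1j^{-1/4}
\end{equation}
for every Borel set $F\subset B$ with $\beta(F)\le e^{-j^2}$.
\end{lemma}
\begin{proof}
All implied constants depend only on $k$, $K$ and $\theta$. Let $U=(U_1,\ldots,U_j)$ have $\mu^j$-density $w/a_j$. Its relative entropy $\E\log w(U)-\log a_j$ lies in $[0,\Lambda j]$. In particular $\E\log w(U)\ge j\log\theta$, and Lemma \ref{lem:coerc} gives
\begin{equation}\label{smallb}
\E\,b(U_1,\ldots,U_k)=O(j^{-1/2}).
\end{equation}
For $0\le i<j$, let $H_i$ be the expected relative entropy, with respect to $\mu$, of the conditional law of $U_{i+1}$ given $U_1,\ldots,U_i$. By exchangeability and convexity, $H_i$ increases with $i$, and by the chain rule $\sum_iH_i\le\Lambda j$. Hence $H_i\le2\Lambda$ for $i\le j/2$, and there is an $i\le\sqrt j$ with $H_{i+k}-H_i=O(j^{-1/2})$.

Write $y=(U_1,\ldots,U_i)$, and let $\phi_y$ be the conditional law of $U_{i+1}$ given $y$. The expected relative entropy of the conditional law of $(U_{i+1},\ldots,U_{i+k})$ with respect to $\phi_y^k$ equals $\sum_{r=0}^{k-1}(H_{i+r}-H_i)=O(j^{-1/2})$. Pinsker's inequality and (\ref{smallb}) show that $\E\int b\dd\phi_y^k=O(j^{-1/4})$. The $\mu^i$-density of $y$ is $a(y)/a_j$, where $a(y):=\int w(y\cup x)\,\mu^{j-i}(\mathrm dx)$. Thus $a(y)\ge a_j/2$ with probability at least $1/2$. We can therefore fix $y$ such that $a(y)\ge\theta^j/2$ and $\phi:=\phi_y$ satisfies $\int b\dd\phi^k=O(j^{-1/4})$.

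Let $\nu$ be the conditional law of the remaining $j-i$ points $x$. Its density $w(y\cup x)/a(y)$ is at most $2e^{\Lambda j}$, and all its one-point marginals equal $\phi$. By superadditivity of relative entropy,
\begin{equation}\label{super}
(j-i)D(\phi)\le D(\nu\|\mu^{j-i})\le\int\log w(y\cup x)\,\nu(\mathrm dx)-j\log\theta+\log2.
\end{equation}
Now let $\beta(F)\le e^{-j^2}$. By (\ref{stab}),
\[
\log w(y\cup x)\le\big(i+\#(x\setminus F)\big)\log K+\log w(x\cap F).
\]
Let $\Sigma$ be the sum of $b$ over the $k$-point subsets of $x\cap F$. If $\Sigma<1$, then $\log w(x\cap F)\le1+k\log K$, where the second term covers the case $\#(x\cap F)<k$. In any case $\log w(x\cap F)\le j\log K$, and $\nu(\Sigma\ge1)\le2e^{\Lambda j}j^ke^{-j^2}$. So the integral in (\ref{super}) is at most $(j-i)\phi(B\setminus F)\log K+O(\sqrt j)$. Division by $j-i$ gives (\ref{phase}).
\end{proof}

The next lemma is a dense version of the container principle of Balogh et al.\ (2015) and Saxton and Thomason (2015).

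\begin{lemma}\label{lem:cont}
For each $\eta\in(0,1)$ there are an integer $R(\eta)$ and a number $\gamma(\eta)>0$, depending only on $\eta$, $k$ and $\Lambda$, with the following property. For each interaction there is a list of $R(\eta)$ sets $F\subset B$ with $\beta(F)\le\eta$ such that every probability measure $\phi$ with $D(\phi)\le\Lambda+1$ and $\int b\dd\phi^k\le\gamma(\eta)$ satisfies $\phi(B\setminus F)\le\eta$ for some $F$ on the list.
\end{lemma}
\begin{proof}
Put $t:=\exp(2(\Lambda+2)/\eta)$, $\tau:=\eta/(2t)$ and $\gamma:=\eta\tau^k/2$. By the weak regularity lemma of Frieze and Kannan (1999), $B$ has a partition into at most $2^{k/\gamma^2}$ cells such that the average $\bar b$ of $b$ over products of cells satisfies
\[
\Big|\int(b-\bar b)\,\psi_1\otimes\cdots\otimes\psi_k\dd\mu^k\Big|\le\gamma\quad\text{for all measurable }\psi_1,\ldots,\psi_k:B\to[0,1].
\]
Indeed, if this inequality fails, it fails for indicators of $k$ sets, and refining the partition by these sets increases $\int\bar b^2\dd\mu^k\le1$ by more than $\gamma^2$. Our list consists of all unions $F$ of cells with $\beta(F)\le\eta$, padded with copies of the empty set.

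Let $f$ be the density of $\phi$. Then $\phi(f>t)\le(D(\phi)+1)/\log t\le\eta/2$. Put $\psi:=f\mathbf 1\{f\le t\}/t$, and let $F$ be the union of the cells on which $\psi$ has average at least $\tau$. Then $\phi(B\setminus F)\le\eta/2+t\tau=\eta$. Since $\psi\le\min\{1,f\}$,
\[
\tau^k\beta(F)=\tau^k\int_{F^k}\bar b\dd\mu^k\le\int\bar b\,\psi^{\otimes k}\dd\mu^k\le\int b\dd\phi^k+\gamma\le\eta\tau^k.
\]
Hence $F$ is on the list.
\end{proof}

These two lemmas do not fit together directly. Inequality (\ref{phase}) requires a set with $\beta(F)\le e^{-j^2}$, and Lemma \ref{lem:cont} provides such a set only for measures that come from much larger values of $j$. We bridge the gap by considering many values of $j$ at once.

\begin{propos}\label{prop:key}
Let $g_1,g_2,\ldots$ be interactions of order at most $k$ that satisfy (\ref{stab}), with associated quantities $a_{n,j}$ and $\beta_n$. Suppose that there are infinitely many $j$ such that $a_{n,j}\ge\theta^j$ for all sufficiently large $n$. Then, for every $\theta'\in(0,\theta)$ and $\eta>0$, there are an $n$ and a set $F\subset B$ with $\mu(F)\ge\theta'$ and $\beta_n(F)\le\eta$.
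\end{propos}
\begin{proof}
Let $\zeta\in(0,1/2)$. Among the given values of $j$ choose $j_0\le j_1<j_2<\cdots$ growing so fast that, with $\eta_s:=e^{-j_s^2}$,
\[
\sum_{s\ge1}\eta_s\le\min\{\eta,\zeta/2\},\qquad C_1j_t^{-1/4}\le\min\{\zeta,\gamma(\eta_1),\ldots,\gamma(\eta_{t-1})\}\quad(t\ge1).
\]
For each $t$ and all large $n$, Lemma \ref{lem:phase} applied to $g_n$ and $j_t$ gives a measure $\phi_{n,t}$. Taking $F=\emptyset$ in (\ref{phase}) shows that $D(\phi_{n,t})\le\Lambda+1$. For $s<t$, the list of Lemma \ref{lem:cont} for $g_n$ and $\eta_s$ thus contains a set of $\phi_{n,t}$-measure at least $1-\eta_s$. Let $l_n(s,t)\le R(\eta_s)$ be its position on the list.

Along a diagonal subsequence of the $n$, each $l_n(s,t)$ is eventually equal to a constant $l(s,t)$. There are $s_1<s_2<\cdots$ such that $l(s_i,s_{i'})$ does not depend on $i'>i$. To find them, put $s_1:=1$, keep an infinite set of $t>s_1$ on which $l(s_1,t)$ is constant, let $s_2$ be its least element, and continue within this set.

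Choose an integer $L\ge2$ with $(\Lambda+2)/\log L\le\zeta/2$, and then a large $n$ from the subsequence. For $i\le L$ put $\phi_i:=\phi_{n,s_i}$, and let $F_i$ be the set at position $l(s_i,s_{i+1})$ on the list for $g_n$ and $\eta_{s_i}$. Then $\beta_n(F_i)\le\eta_{s_i}\le\eta$, and
\begin{equation}\label{two}
\phi_{i'}(B\setminus F_i)\le\eta_{s_i}\quad(i<i'\le L),\qquad D(\phi_i)\le\phi_i(B\setminus F_i)\log K-\log\theta+\zeta.
\end{equation}
The sets $E_i:=(B\cap F_1\cap\cdots\cap F_{i-1})\setminus F_i$ are disjoint, so $\mu(E_i)\le1/L$ for some $i\le L$. With $\mathrm{ent}(t):=-t\log t-(1-t)\log(1-t)$, the data processing inequality gives
\begin{equation}\label{dp}
\phi_i(E)\log(1/\mu(E))\le D(\phi_i)+\mathrm{ent}(\phi_i(E))
\end{equation}
for every Borel set $E\subset B$. Hence $\phi_i(E_i)\le\zeta/2$. The set $B\setminus F_i$ is covered by $E_i$ and the complements of $F_1,\ldots,F_{i-1}$, so the first part of (\ref{two}) shows that $\phi_i(B\setminus F_i)\le\zeta$. The second part of (\ref{two}), together with (\ref{dp}) for $E=F_i$, now yields
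\[
(1-\zeta)\log(1/\mu(F_i))\le-\log\theta+\zeta\log K+\zeta+\mathrm{ent}(\zeta).
\]
If $\zeta$ was chosen small enough, this implies $\mu(F_i)\ge\theta'$.
\end{proof}

\begin{theorem}\label{thm:tail}
For $X\in\G_k(K)$ and every bounded Borel set $B$ of positive area,
\[
\lim_{j\to\infty}\big(j!\,\P(\#(X\cap B)=j)\big)^{1/j}=z\,v(B).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:dens}, $j!\,\P(\#(X\cap B)=j)$ lies between two constant multiples of $(z|B|)^ja_j$. We thus have to show that $a_j^{1/j}\to v(B)/|B|$. Clearly $a_j\ge\mu(F)^j$ for every free set $F$.

Conversely, let $0<\theta'<\theta<\limsup a_j^{1/j}$, and notice that the upper limit is at most $K$. Proposition \ref{prop:key} with $g_n=g$ gives sets $F_i$ with $\mu(F_i)\ge\theta'$ and $\beta(F_i)\to0$. Along a subsequence, their indicators converge weakly in $L^2(\mu)$ to a function $f$ with values in $[0,1]$. The $k$th tensor powers then converge weakly in $L^2(\mu^k)$, whence $\int b\,f^{\otimes k}\dd\mu^k=0$. So $\{f>0\}$ is free, and its measure is at least $\int f\dd\mu\ge\theta'$.
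\end{proof}

\section{Characterization of CSR and uniform consistency}\label{sec:cons}
From now on $B=Q$, and $Q^-:=(1,h-1)^2$. Translation invariance prevents a set that fills almost all of $Q$ from being nearly free.

\begin{lemma}\label{lem:shift}
Let $X\in\G_k(K)$ and $h\ge4(k+1)$. If $F\subset Q$ and $\mu(F)\ge1-4/h$, then $\Delta\le K^2e^{K^2}h^{2k}\beta(F)$.
\end{lemma}
\begin{proof}
Put $I:=\int_{B_0^{k-1}}b(0,y_2,\ldots,y_k)\dd y$. For fixed $y_2,\ldots,y_k\in B_0$, the set of $x\in Q^-$ for which $x,x+y_2,\ldots,x+y_k$ all lie in $F$ has area at least
\begin{equation}\label{area}
(h-2)^2-k|Q\setminus F|\ge(h-2)^2-4kh\ge4.
\end{equation}
Hence $\beta(F)\ge4h^{-2k}I$. Since $|e^t-1|\le K\min\{1,|t|\}$ for $-\infty\le t\le\log K$, we have
\[
|\lambda^*(0,X)-z|\le K^2\sum_{S\subset X\cap B_0,\ 1\le\#S<k}\min\{1,|\log g(S\cup\{0\})|\}.
\]
The bound on the factorial moment densities gives
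\[
\Delta\le2\E|\lambda^*(0,X)-z|\le2K^2\sum_{r=1}^{k-1}\frac{K^{2r}}{r!}\,I\le2K^2e^{K^2}I,
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thm:char}
Let $h\ge4(k+1)$. For each $\varepsilon>0$ there is a $\delta=\delta(\varepsilon,k,K,h)>0$ such that, for every $X\in\G_k(K)$ with $\Delta(X)\ge\varepsilon$ and every local law $\bP$ of $X$,
\begin{equation}\label{sep}
\inf_{\kappa\ge0}\ \sup_{c\ge1}|\bP(N\ge c)-p_c(\kappa)|\ge\delta.
\end{equation}
In particular, if $X\in\G_k(K)$ and the number of its points in $[0,h]^2$ has a Poisson distribution, then $X$ is a Poisson process.
\end{theorem}
\begin{proof}
Suppose not. Then there are processes in $\G_k(K)$ with $\Delta\ge\varepsilon$, activities $z_n$, interactions $g_n$ and local laws $\bP_n$, as well as numbers $\kappa_n$, for which the supremum in (\ref{sep}) tends to zero. By the first part of (\ref{void}), the $\kappa_n$ are bounded. We may assume that $z_n\to z$ and $\kappa_n\to\kappa$, so that $j!\,\bP_n(N=j)\to e^{-\kappa}\kappa^j$ for every $j$.

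If $N=0$, the conditional intensity equals the activity on $Q^-$. The second part of (\ref{void}) thus gives
\[
\kappa\ge z(h-2)^2.
\]
On the other hand, Lemma \ref{lem:dens} gives $j!\,\bP_n(N=j)\le C(z_nh^2)^ja_{n,j}$ with $C=e^{K^2(h+2)^2}$. Therefore
\[
\liminf_{n\to\infty}a_{n,j}\ge C^{-1}e^{-\kappa}(1-2/h)^{2j}\quad\text{for every }j.
\]
Choose $\theta$ strictly between $\theta':=1-4/h$ and $(1-2/h)^2$. For every $\eta>0$, Proposition \ref{prop:key} provides an $n$ and a set $F$ with $\mu(F)\ge1-4/h$ and $\beta_n(F)\le\eta$. For small $\eta$ this contradicts Lemma \ref{lem:shift}.
\end{proof}

The fact that empty regions reveal the activity also underlies the estimator of Coeurjolly and Morsli (2013). We now turn to the tests.

\begin{theorem}\label{thm:cons}
Consider the test based on $T^{\max}$, $T^{\rm sum}$ or $M_m$, with bins of side $h$.
\begin{enumerate}
\item[a)] If $h\ge4(k+1)$, then for every $\varepsilon>0$
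\[
\lim_{m\to\infty}\ \inf\big\{\P(\text{the test rejects }H_0):X\in\G_k(K),\ \Delta(X)\ge\varepsilon\big\}=1.
\]
\item[b)] For arbitrary $h>0$, the test is consistent against each $X\in\G_k(K)$ with $v(Q)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) By Lemma \ref{lem:lln} and (\ref{sep}), the event
\[
\inf_{\kappa\ge0}\sup_c|A_{m,c}-mp_c(\kappa)|\ge m\delta/2
\]
has probability at least $1-4C/(m\delta)^2$. On this event $M_m\ge m\delta/2$. Since $\mathrm{Var}_0A_{m,c}\le1/4$, formula (\ref{Tc}) gives $T_c\ge4(A_{m,c}-mp_c(\kappa_0))^2$, so that also $T^{\rm sum}\ge T^{\max}\ge m^2\delta^2$. All critical values are $O(\log m)$.

b) It suffices to prove (\ref{sep}), with some $\delta>0$, for the local laws of this $X$. Otherwise a sequence of local laws would give $N$ a Poisson limit, with some mean $\kappa$. The lower bound of Lemma \ref{lem:dens} for $\bP(N=1)$ shows that $\kappa>0$. The upper bound gives $e^{-\kappa}\kappa^j\le C(zh^2)^ja_j$ for all $j$. But $a_j^{1/j}\to0$ by the proof of Theorem \ref{thm:tail}.
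\end{proof}

The condition $v(Q)=0$ holds if, for some $r$, all sufficiently small sets of $r$ points interact. This is the case for the Strauss, hard-core, Strauss--hard-core and triplet models. If nothing is known about the range and the order, one can combine bin sizes.

\begin{coro}
Let a pattern be observed in $[0,\ell]^2$, in any unit of length. For each integer $1\le h\le\ell$ compute $M_m$ from $m^2=\lfloor\ell/h\rfloor^2$ bins of side $h$, and reject $H_0$ if $M_m>3h/\sqrt\alpha$ for some $h$. This test has level $\alpha$ for every intensity. As $\ell\to\infty$, it is consistent against every stationary, locally stable Gibbs process of finite range and finite order that is not Poisson.
\end{coro}
\begin{proof}
By Lemma \ref{lem:null}, the level is at most $\sum_h4\alpha/(9h^2)<\alpha$. After a change of scale, the alternative belongs to some $\G_k(K)$. For one fixed, sufficiently large $h$, the proof of Theorem \ref{thm:cons} shows that $M_m\to\infty$ in probability.
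\end{proof}

\section{Rates of detection}\label{sec:rates}
Call $X\in\G(K)$ {\em one-sided} if $\lambda^*\le z$ on all feasible configurations or $\lambda^*\ge z$ on all feasible configurations. No bound on the order is imposed. Examples are the Strauss and hard-core processes, and the area-interaction and saturation processes in both their repulsive and attractive versions.

\begin{theorem}\label{thm:rates}
Let $h\ge16C_0^2$. The power of the test based on $M_m$ tends to one uniformly over
\begin{enumerate}
\item[a)] all one-sided $X\in\G(K)$ with $\Delta\ge\varepsilon_m$, provided that $m\varepsilon_m\to\infty$;
\item[b)] all $X\in\G_2(K)$ with $\Delta\ge C_2\log\log m/\log m$, for a suitable $C_2=C_2(K,h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $C$ denotes constants that depend only on $K$ and $h$. For a local law put $\delta(\bP):=\sup_c|\bP(N\ge c)-p_c(\bE N)|$. Since $|p_c'|\le1$, Lemma \ref{lem:lln} gives $M_m\ge m\inf_\bP\delta(\bP)-O_\P(1)$, uniformly in $X$.

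Suppose first that $\min\{\iota_+,\iota_-\}\le\iota/(4C_0^2)$, which is always true in case a). By (\ref{gnz}) and (\ref{void}),
\[
\bE N-\frac{\bP(N=1)}{\bP(N=0)}=\int_Q\bE[\lambda^*(x,X)-z]\dd x-\int_{Q\setminus Q^-}\bE[\lambda^*(x,X)-z\,|\,N=0]\dd x.
\]
By (\ref{iota}), the first integrand has constant sign and modulus at least $\iota/(2C_0)$, while the second has modulus at most $C_0\iota$. The right-hand side therefore has modulus at least
\[
\iota\Big(\frac{h^2}{2C_0}-4hC_0\Big)\ge\frac{\iota h^2}{4C_0}.
\]
Comparison with the Poisson law of mean $\bE N\le K^2h^2$ shows that
\[
|\bP(N=0)\,\bE N-\bP(N=1)|\le(2+K^2h^2)\,\delta(\bP).
\]
Together with (\ref{void}) and (\ref{deltaiota}), this gives $\delta(\bP)\ge\Delta/C$, which suffices for both a) and b).

It remains to treat $X\in\G_2(K)$ with $\iota_+>\iota/(4C_0^2)$. Put $\psi(y):=(\log g(\{0,y\}))_+$. We have $(\lambda^*(0,X)-z)_+\le K^2\sum_{y\in X}\psi(y)$, so (\ref{iota}) and (\ref{deltaiota}) yield $\int\psi(y)\dd y\ge\Delta/C$. Let $\omega\subset Q$ be feasible and $x\notin\omega$. Applying (\ref{stab}) to the set of those $y\in\omega$ with $\psi(y-x)>0$, we get
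\[
\sum_{y\in\omega}\psi(y-x)\le\log K.
\]
Integration over $x\in Q^+$ shows that $\#\omega\le C/\Delta$. Thus $\bP(N\ge c)=0$ for $c:=\lfloor C/\Delta\rfloor+1$. Since $\bE N\ge h^2z/C_0\ge1$, it follows that $\delta(\bP)\ge p_c(1)\ge1/(e\,c!)$. For $C_2$ and $m$ large enough, $c\le\log m/(2\log\log m)$. Then $c!\le\sqrt m$, and $m\,\delta(\bP)\ge\sqrt m/e$.
\end{proof}

\section{Lower bounds for arbitrary tests}\label{sec:lower}
We finally show that the rate in Theorem \ref{thm:rates} a) is optimal, that no power of $m$ is a valid rate for all orders, and that the bound on the order in Theorem \ref{thm:cons} a) cannot be removed. Let $\varphi_m$ be any test based on the pattern in $W:=[0,mh]^2$ that has level $\alpha$ under the Poisson process of intensity one. For a class $\mathcal C$ of processes put
\[
\Pi_m(\mathcal C,\varepsilon):=\inf\{\E\varphi_m(X):X\in\mathcal C,\ \Delta(X)\ge\varepsilon\}.
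\]

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[a)] If $\mathcal C$ consists of the one-sided processes in $\G_2(K)$ and $\varepsilon_m=o(1/m)$, then $\limsup_m\Pi_m(\mathcal C,\varepsilon_m)\le\alpha$.
\item[b)] If $k\ge3$ and $\varepsilon_m=o(m^{-2/(k-1)})$, then $\limsup_m\Pi_m(\G_k(K),\varepsilon_m)\le\alpha$.
\item[c)] There is an $\varepsilon>0$ such that $\Pi_m(\G(K),\varepsilon)\le\alpha$ for every $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $z=1$ throughout. The logarithmic Sobolev inequality of Wu (2000) bounds the entropy of a positive functional $f$ of the unit Poisson process on $W$ by the expectation of $\int_W(f(\omega\cup\{x\})-f(\omega))^2/f(\omega)\dd x$. Let $f$ be the density of $X\cap W$ with respect to that process. By (\ref{gnz}), $f(\omega\cup\{x\})=f(\omega)\,\E[\lambda^*(x,X)\,|\,X\cap W=\omega]$. Apply Wu's inequality to $f$ plus a constant that tends to zero, and use Jensen's inequality. The relative entropy of $X\cap W$ with respect to the Poisson process is then seen to be at most
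\begin{equation}\label{wu}
\int_W\E(\lambda^*(x,X)-1)^2\dd x.
\end{equation}

a) Take the Strauss interaction $g(\{x,y\})=1-t$ for $\|x-y\|\le1$. One-point configurations give $\iota\ge4t$, so by (\ref{deltaiota}) we have $\Delta\ge\varepsilon_m$ for some $t=O(\varepsilon_m)$. Since $|\lambda^*(0,X)-1|\le t\,\#(X\cap B_0)$, the integral (\ref{wu}) is $O(m^2t^2)=o(1)$. Pinsker's inequality gives the claim.

For b) and c) we average over random signs, in the manner of Ingster (1993). Let $r\le1/20$, and call two points {\em close} if their distance is at most $r$. For an integer $n$ and independent fair signs $s_0,s_1,\ldots$, put $s(x,y):=s_{\lfloor n\|x-y\|\rfloor}$.

In case b), let $g(\{x,y\}):=1+s(x,y)/(2k)$ for close pairs. Let $g(S):=0$ if $\#S=k$ and one point of $S$ is close to all others, and let $g:=1$ otherwise. A point of a feasible configuration has fewer than $k$ close neighbours, so (\ref{stab}) holds with constant $2$. We have $\iota\ge2r^2/k$, and hence $\Delta\ge\varepsilon_m$ for some $r$ with $r^2=O(\varepsilon_m)$. Let $w_0$ be the weight obtained by omitting the pair factors.

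In case c), put $r:=1/20$. Let $w(\omega)$ be the product of $1+s(x,y)/10$ over those close pairs of $\omega$ in which neither point is close to a third one. Write the indicator of the last condition as $\prod_{y'}(1-\mathbf 1\{y'\text{ is close to }x\text{ or }y\})$, where $y'$ runs through $\omega\setminus\{x,y\}$. Expanding this product in $\log w$ shows that $w$ comes from an interaction of range $3r$. A new point creates at most one such pair and destroys at most four, so (\ref{stab}) holds with constant $1.1/0.9^4<2$. Since $\iota\ge4r^2/10$, we have $\Delta\ge\varepsilon$ for an $\varepsilon>0$ that depends neither on $n$ nor on the signs. Let $w_0:=1$.

In both cases $\lambda^*\le2$, and points at Euclidean distance larger than $1/4$ do not interact. Join the points of a Poisson process of intensity $2$ that are within Euclidean distance $1/4$. The mean degree is less than one, so this graph has no infinite component. Let $W'\supset W$ be a square, and compare the stationary Gibbs process with the process on $W'$ that has $\sigma_{W'}$-density $w/Z$, where $Z:=\int w\dd\sigma_{W'}$. By disagreement percolation (Hofer-Temmel and Houdebert, 2019; Last and Otto, 2023), the total variation distance of their restrictions to $W$ is at most the probability that the graph connects the $1/4$-neighbourhoods of $W$ and $\R^2\setminus W'$. Choosing $W'$ large makes this distance arbitrarily small, uniformly in $n$ and in the signs.

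Fix $W'$, let $n\to\infty$, and write $\E_s$ for the average over the signs. For almost all $\omega,\omega'\subset W'$, the distances within $\omega$ and within $\omega'$ are all different. For large $n$ the signs of the pairs are therefore independent, so that
\[
\E_sw(\omega)=w_0(\omega),\qquad\E_s[w(\omega)w(\omega')]=w_0(\omega)w_0(\omega').
\]
Since $w(\omega)\le2^{\#\omega}$, dominated convergence shows that $Z\to Z_0:=\int w_0\dd\sigma_{W'}$ in mean square. As $Z\ge1$, the mixture density $\E_s[w/Z]$ converges to $w_0/Z_0$ almost everywhere, and by Scheff\'e's lemma also in $L^1$. Consequently, $\Pi_m$ exceeds the power of $\varphi_m$ under $w_0/Z_0$ by at most the small error caused by $W'$.

In case c), $w_0/Z_0$ is the Poisson density, and we are done. In case b), its conditional intensity at $x$ is $0$ or $1$, and it is $0$ only if at least $k-1$ points lie within distance $2r$ of $x$. Thus, for every $W'$, the integral (\ref{wu}) is at most $m^2h^2(16r^2)^{k-1}=o(1)$. Pinsker's inequality completes the proof.
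\end{proof}

\section{Further Comments and Conclusions}\label{sec:comm}
The area functional alone is responsible for all our consistency results, once all thresholds are used. The perimeter settles the other consistency question of Ebner et al.\ (2018), which concerns Poisson processes on the unit square with intensity proportional to a continuous density $f$. They show that $A_{m,c}/m$ and the correspondingly scaled perimeter converge to $1-\int q$ and $4(\int q-\int q^2)$, where $q=1-p_c(\kappa f)$. If both limits take their null values, then $\int q^2=(\int q)^2$, and hence $f\equiv1$. Since the null variances are bounded, each single $T_c$ is consistent against all such alternatives.

Theorem \ref{thm:tail} also has a physical meaning. Let $\mathsf p(z):=\limsup_{\ell}\ell^{-2}\log Z_{[0,\ell]^2}(\emptyset)$ be the pressure, which equals $z$ for the ideal gas. For a locally stable interaction of finite range and order at most $k$ that is not almost everywhere equal to one,
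\[
\limsup_{z\to\infty}\mathsf p(z)/z\le1-1/k.
\]
To see this, separate copies of $Q$ by corridors of width two, and use (\ref{stab}) for the points in the corridors. This gives $\mathsf p(z)\le h^{-2}\log Z_Q(\emptyset)+4Kz/h$. Since $a_j^{1/j}\to v(Q)/h^2$, we have $\log Z_Q(\emptyset)\le z(v(Q)+o(1))$ as $z\to\infty$. The argument leading to (\ref{area}) shows that $v(Q)\le h^2-(h-2)^2/k$, and it remains to let $h\to\infty$. No such interaction can therefore obey the ideal gas law at all activities.

The following questions remain open.
\begin{itemize}
\item For $k\ge3$ and interactions of mixed sign, our proof gives no explicit bound for $\delta$ in Theorem \ref{thm:char}, and hence no rate. For $k=2$ we do not know whether the rate $\log\log m/\log m$ can be improved.
\item We do not know whether Theorem \ref{thm:char} holds for bins of every size. For small bins the perimeter and the Euler characteristic may become necessary.
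\item We have not optimized constants, and the bin size in Theorem \ref{thm:rates} is far too large to serve as practical advice. The best choice of $h$ for moderate samples needs a separate study.
\end{itemize}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baddeley, A. J. and Silverman, B. W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. {\em Biometrics}, 40:1089--1093.

Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. {\em J. Amer. Math. Soc.}, 28:669--709.

Barron, A. R. (1989). Uniformly powerful goodness of fit tests. {\em Ann. Statist.}, 17:107--124.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. {\em J. Roy. Statist. Soc. B}, 36:192--236.

Biscio, C. A. N., Chenavier, N., Hirsch, C. and Svane, A. M. (2020). Testing goodness of fit for point processes via topological data analysis. {\em Electron. J. Statist.}, 14:1024--1074.

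Coeurjolly, J.-F. and Lavancier, F. (2013). Residuals and goodness-of-fit tests for stationary marked Gibbs point processes. {\em J. Roy. Statist. Soc. B}, 75:247--276.

Coeurjolly, J.-F. and Morsli, N. (2013). Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. {\em Spat. Stat.}, 4:45--56.

Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. {\em IEEE Trans. Inform. Theory}, 65:6829--6852.

Defant, A., Masty{\l}o, M. and P\'erez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. {\em Math. Ann.}, 374:653--680.

Dereudre, D. (2019). Introduction to the theory of Gibbs point processes. In {\em Stochastic Geometry}, Lecture Notes in Math. 2237, 181--229. Springer.

Ebner, B., Henze, N., Klatt, M. A. and Mecke, K. (2018). Goodness-of-fit tests for complete spatial randomness based on Minkowski functionals of binary images. {\em Electron. J. Statist.}, 12:2873--2904. arXiv:1710.02333.

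Fend, C. and Redenbach, C. (2025). Goodness-of-fit tests for spatial point processes: A review. arXiv:2501.03732.

Ferrari, P. A., Fraiman, R., Grynberg, S. and Moreno, L. (2026). Identification of Poisson processes through a one-dimensional projection. arXiv:2611.30756.

Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. {\em Israel J. Math.}, 214:167--192.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. {\em Combinatorica}, 19:175--220.

Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2011). Adaptive tests of homogeneity for a Poisson process. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 47:176--213.

Goldman, J. R. (1967). Stochastic point processes: limit theorems. {\em Ann. Math. Statist.}, 38:771--779.

Henderson, R. L. (1974). A uniqueness theorem for fluid pair correlation functions. {\em Phys. Lett. A}, 49:197--198.

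Henze, N. (1996). Empirical-distribution-function goodness-of-fit tests for discrete models. {\em Canad. J. Statist.}, 24:81--93.

Hofer-Temmel, C. and Houdebert, P. (2019). Disagreement percolation for Gibbs ball models. {\em Stochastic Process. Appl.}, 129:3922--3940.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. {\em Math. Methods Statist.}, 2.

Last, G. and Otto, M. (2023). Disagreement coupling of Gibbs processes with an application to Poisson approximation. {\em Ann. Appl. Probab.}, 33:4091--4126.

Last, G. and Penrose, M. (2018). {\em Lectures on the Poisson Process}. Cambridge University Press.

Lee, P. M. (1968). Some examples of infinitely divisible point processes. {\em Studia Sci. Math. Hungar.}, 3:219--224.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.}, 18:1269--1283.

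M{\o}ller, J. and Waagepetersen, R. P. (2004). {\em Statistical Inference and Simulation for Spatial Point Processes}. Chapman \& Hall/CRC.

Moran, P. A. P. (1976). A quasi-Poisson point process in the plane. {\em Bull. London Math. Soc.}, 8:69--70.

O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In {\em Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}, 373--387.

R\'enyi, A. (1967). Remarks on the Poisson process. {\em Studia Sci. Math. Hungar.}, 2:119--123.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. {\em Invent. Math.}, 201:925--992.

Schuhmacher, D. and Stucki, K. (2014). Gibbs point process approximation: total variation bounds using Stein's method. {\em Ann. Probab.}, 42:1911--1951.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\em Probab. Theory Related Fields}, 118:427--438.
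\par\endgroup

\end{document}
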